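\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newenvironment{proofof}[1]{\par\noindent{\bf Proof of #1:}}{\hfill$\square$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hp}[1]{^{\odot #1}}
\newcommand{\hs}[1]{\|#1\|_{\mathrm{hs}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}

\title{Neural Kernel Embeddings for Non-Homogeneous Activations\\ in Time Polynomial in Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Infinitely wide networks are described by the Neural Network Gaussian Process (NNGP) kernel and the Neural Tangent Kernel (NTK). The fast subspace embedding known for these kernels assumes a homogeneous dual kernel, and its cost is exponential in the depth. Homogeneity excludes every activation that is not piecewise linear. We remove both restrictions. For fully-connected networks with GeLU, SiLU, tanh, ELU, softplus and other standard activations, with biases and on unnormalized inputs, we give an oblivious embedding that spectrally approximates the NNGP and NTK matrices. For $n$ points in $\R^d$, depth $L$ and statistical dimension $s$, it has $\widetilde O(s/\eps^2)$ features and takes $\poly(L)\cdot\widetilde O(nd+ns/\eps^2)$ time. The problem does not reduce to dot-product kernels: a deep tanh kernel can have exponentially many large eigenvalues on a single ray. We instead sketch an arbitrary recursion of tensor powers whose coefficients depend on the input. We prove that a renormalized tensor sketch preserves all sufficiently high powers of a kernel, and we rewrite the recursion by a stopping rule so that only high powers of renormalized sketches occur.
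\end{abstract}

\section{Introduction}

As the width of a neural network grows, its prior converges to a Gaussian process~\cite{lee} and its training by gradient descent converges to kernel regression~\cite{jacot}. The corresponding kernels, the NNGP kernel and the NTK, make it possible to study the effect of depth and of the activation function in isolation. Using them on $n$ points requires an $n\times n$ matrix, so one wants a short feature map whose Gram matrix is spectrally close to the kernel matrix. Such a map transfers the guarantees of kernel ridge regression to a small linear problem~\cite{avron}.

Han, Zandieh, Lee, Novak, Xiao and Karbasi~\cite{han} took up this question for general activations and general inputs in $\R^d$. They showed how to evaluate single kernel entries in this generality. Their subspace embedding is more limited, in two ways. First, it requires a \emph{homogeneous} dual kernel, one of the form $\|x\|\|y\|\kappa(\cos\angle(x,y))$. Only leaky ReLUs have such a dual kernel (Proposition~\ref{prop}). For any other activation, the norm of an input determines which nonlinearity the input experiences, and differences in norm turn into differences in angle at every layer.

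Second, if one layer is approximated with degree $q$, their embedding costs $\poly(q^L)$. The large degree is real. In the chaotic phase the network separates nearby inputs at an exponential rate~\cite{poole}, and it amplifies the errors of a sketch as well. A relative error $\eta$ in a norm becomes a factor of about $e^{\eta b}$ in the $b$-th tensor power.

In this work we construct an embedding that has neither limitation. Our contributions are the following.
\begin{itemize}
\item {\bf Subspace embedding for general activations}: Theorem~\ref{thm-main} embeds the NNGP and NTK matrices obliviously, in time polynomial in the depth and nearly linear in $nd+ns$. It allows biases, a different activation in each layer, and every continuous activation in Table~1 of~\cite{han}. It assumes no fixed point or stability of the variance recursion.
\item {\bf Sparse dual kernels}: For most standard activations, including ones with a kink at the origin, $O(\log^2(R/\eta))$ Hermite terms with explicit nonnegative weights give the dual kernel to accuracy $\eta$ for all norms up to $R$ (Theorem~\ref{thm-sparse}).
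\item {\bf Renormalized sketches}: A tensor sketch followed by division by the norm preserves every power of a kernel above a polylogarithmic threshold. Its size depends only polylogarithmically on the power (Theorem~\ref{thm-norm}).
\item {\bf Recursions with input-dependent coefficients}: Any recursion that takes weighted direct sums of tensor powers can be embedded at a cost polynomial in its description, however the weights depend on the input (Theorem~\ref{thm-tower}).
\end{itemize}

\subsection{Related Work}

Ahle et al.~\cite{ahle} gave oblivious embeddings of polynomial kernels with cost polynomial in the degree. Their \textsc{TensorSRHT} is the only random matrix that we use. Song et al.~\cite{song} reuse sketches by repeated squaring, with a target dimension proportional to $n$. Zandieh et al.~\cite{zandieh} approximate entries of the ReLU NTK in time polynomial in depth, and prove a spectral bound for one hidden layer. Woodruff and Zandieh~\cite{wz} treat the same shallow kernel by leverage score sampling. Random Gegenbauer features~\cite{gegenbauer} allow a dependence on the norms and are suited to low dimension. Recursive Nystr\"om sampling~\cite{musco} applies to every kernel, but it depends on the data and is slower than our method by a factor of $s$, up to our depth and logarithmic factors. Table~\ref{tab} compares these results.

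Hermite expansions of dual kernels are due to Daniely et al.~\cite{daniely} on the sphere and to~\cite{han} off it. The reading of a composed kernel as a branching process, which suggests our stopping rule, appears in~\cite{dfgs,liang} for normalized inputs. Holzm\"uller and Sch\"olpple~\cite{beyond} study how the activation affects the function spaces of neural kernels on the sphere.

\begin{table}[t]
\caption{Spectral approximations of neural kernels, for constant $\eps$ and up to logarithmic factors.}\label{tab}
\centering\small
\begin{tabular}{@{}lllll@{}}
\toprule
Method & Kernel & Oblivious & Dimension & Time\\
\midrule
\cite{musco} & any & no & $s$ & $ns$ entries $+\,ns^2$\\
\cite{wz} & ReLU, one hidden layer & no & $s$ & $nd+ns^2\poly(nR/\lambda)$\\
\cite{han} & homogeneous, degree $q$ & yes & $s\poly(q^L)$ & $(\mathrm{nnz}(X)+ns)\poly(q^L)$\\
Theorem~\ref{thm-main} & sector type (Definition~\ref{def-adm}) & yes & $s$ & $(nd+ns)\poly(L)$\\
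\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\paragraph{Notations.}
We identify a kernel with its matrix on a dataset of $n$ points. Entrywise products and powers are written $Y\odot Y'$ and $Y\hp{b}$, and $J=Y\hp{0}$ is the all-ones matrix. The Gram matrix of a vector-valued function $v$ is $\G[v]$, and $D_g$ is the diagonal matrix of a scalar function $g$. A \emph{correlation matrix} is positive semidefinite (PSD) with unit diagonal. To \emph{normalize} $K$ is to replace $K_{ij}$ by $K_{ij}/\sqrt{K_{ii}K_{jj}}$. For a positive diagonal matrix $\Lambda$, the statistical dimension is $s_\Lambda(K)=\tr(K(K+\Lambda)^{-1})$, and
\[
K'\approx_{\eps,\Lambda}K\qquad\text{means}\qquad e^{-\eps}(K+\Lambda)\preceq K'+\Lambda\preceq e^{\eps}(K+\Lambda).
\]
In subscripts, $\lambda$ stands for $\lambda I$.

\paragraph{Hermite polynomials.}
Let $h_\ell$ be the probabilist's Hermite polynomials and $g\sim\mathcal N(0,1)$. Put $r_{f,\ell}(a)=\E[f(ag)h_\ell(g)]/\sqrt{\ell!}$. If $g,g'$ are standard normal with correlation $c$, the \emph{dual activation} of $f$ is~\cite{daniely,han}
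\begin{equation}\label{eq-dual}
k_f(a,b,c)=\E[f(ag)f(bg')]=\sum_{\ell\ge0}r_{f,\ell}(a)\,r_{f,\ell}(b)\,c^\ell .
\end{equation}
We work with real arithmetic and count the evaluation of one coefficient $r_{f,\ell}(a)$ as one operation.

\paragraph{Recursive expression for NNGP and NTK.}
Fix activations $\sigma_1,\dots,\sigma_L$, which absorb the weight variances, and bias variances $\beta_h^2\ge0$. Let $K^{(0)}(x,y)=\langle x,y\rangle+\beta_0^2$. Write $a_h(x)=K^{(h)}(x,x)^{1/2}$ and let $c_h$ be the normalization of $K^{(h)}$. With both dual activations evaluated at $(a_{h-1}(x),a_{h-1}(y),c_{h-1}(x,y))$, set
\begin{equation}\label{eq-ntk}
K^{(h)}=k_{\sigma_h}+\beta_h^2,\qquad \dot K^{(h)}=k_{\sigma_h'},\qquad
\Theta^{(L)}=\sum_{h=0}^L K^{(h)}\odot\dot K^{(h+1)}\odot\cdots\odot\dot K^{(L)} .
\end{equation}
The NNGP kernel is $K^{(L)}$ and the NTK is $\Theta^{(L)}$~\cite{lee,jacot}.

\begin{defn}[Admissible Activation]\label{def-adm}
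Fix constants $B\ge1$ and $\theta\in(0,\pi/4)$. A real function $f$ is of \emph{sector type} if $f(z)$ and $f(-z)$, $z>0$, extend holomorphically to $\{z\neq0:|\arg z|\le\theta\}$ with modulus at most $B(1+|z|)^B$. It is of \emph{strip type} if it extends holomorphically to $\{|\operatorname{Im}z|\le\theta\}$ with modulus at most $Be^{B|z|}$. A continuous $\sigma$ is \emph{admissible} if $\sigma$ and $\sigma'$ are both of sector type or both of strip type.
\end{defn}

The sector type includes (leaky) ReLU and its integer powers, polynomials, ELU, SELU, GeLU, SiLU, softplus, erf, tanh, sigmoid, Gaussian and Gabor activations. The strip type adds sinusoids and exponentials. Implied constants may depend on $B$ and $\theta$.

For $R\ge2$ and $\nu\ge1$, let $\mathcal X(R,\nu)$ be the set of inputs such that $R^{-1}\le a_h(x)\le R$ for all $h$, and $a_{h-1}(x)\le\nu$ whenever layer $h$ is not of sector type. If all layers are of sector type we take $\nu=1$. Our costs depend on $R$ only through $\log R$.

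\section{NNGP and NTK for Non-Homogeneous Activations}

We first show that methods for dot-product kernels cannot cover general activations.

\begin{prop}\label{prop}
{\bf (1)} If $k_\sigma(a,b,c)=ab\,\kappa(c)$ for all $a,b>0$, then $\sigma$ agrees almost everywhere with a multiple of the identity on each half-line. In particular, no activation has the normalized Gaussian dual kernel, $\kappa(c)=e^{c-1}$.
{\bf (2)} Let $\sigma_h=2\tanh$ and $\beta_h=0$. For large $L$ there are $e^{\Omega(L)}$ points on one ray, with norms in $[1,2]$, on which $K^{(L)}\succeq I/2$.
\end{prop}

Part (1) settles the entry marked ``Unknown'' in Table~1 of~\cite{han}. A sum of $\rho$ kernels of the form $f(\|x\|)f(\|y\|)\kappa(\cos\angle(x,y))$ has rank at most $\rho$ on a ray. By part (2), it can spectrally approximate $K^{(L)}$ with $\eps,\lambda\le1/4$ only if $\rho=e^{\Omega(L)}$. All proofs for this section are in Appendix~\ref{app-act}.

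\subsection{Sparse Dual Kernel Computation}

Errors can grow exponentially with depth, so each layer has to be approximated to exponential accuracy. For an activation with a kink, truncating~\eqref{eq-dual} would then leave exponentially many terms. We subsample the series instead.

\begin{theorem}\label{thm-sparse}
Let $f$ be of sector or strip type, $R\ge2$ and $\eta\in(0,1/2)$. There are exponents $\ell_1,\dots,\ell_\rho\in\{0,\dots,q\}$ and weights $w_j\ge0$ such that, for all $a,b\in(0,R]$ and $c\in[-1,1]$,
\[
\Big|k_f(a,b,c)-\sum_{j=1}^\rho w_j\,r_{f,\ell_j}(a)\,r_{f,\ell_j}(b)\,c^{\ell_j}\Big|\le\eta .
\]
For sector type, $\rho=O(\log^2(R/\eta))$ and $\log q=O(\log(R/\eta))$. For strip type, $\rho,q\le\poly(R,\log(1/\eta))$. The exponents and weights can be computed in time $\poly(\rho,\log q)$.
\end{theorem}

\subsection{NNGP and NTK as Tower Kernels}

After this approximation, the recursion~\eqref{eq-ntk} has the following shape.

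\begin{defn}[Tower Kernel]
A \emph{tower} of size $M$ has at most $M$ levels. Level $h$ consists of integers $0\le\ell_{h,j}\le2^M$ and maps $x\mapsto v_{h,j}(x)\in\R^d$, for $j\le M$, such that $\sum_j\|v_{h,j}(x)\|^2=1$. It defines the correlation kernels
\begin{equation}\label{eq-tower}
t_0=J,\qquad t_h=\sum_j\G[v_{h,j}]\odot t_{h-1}\hp{\ell_{h,j}},
\end{equation}
and its output is the last of them. A \emph{tower kernel} of size $M$ is a sum of at most $M$ terms $\G[\gamma_i]\odot t^{(i,1)}\odot\cdots\odot t^{(i,M)}$, where $\gamma_i$ is a scalar function and each $t^{(i,k)}$ is the output of a tower of size $M$. We call $v_{h,j}$ and $\gamma_i$ its \emph{coefficient maps}.
\end{defn}

No regularity is required of the coefficient maps. For a neural kernel they are functions of the norms $a_h(x)$, which each input can compute on its own to high accuracy.

\begin{theorem}\label{thm-reduce}
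Let the activations be admissible and $\eta\in(0,1/2)$. On $\mathcal X(R,\nu)$, each of $K^{(L)}$ and $\Theta^{(L)}$ is entrywise within $\eta$ of a tower kernel of size $M=\poly(L,\nu,\log(R/\eta))$ with diagonal at most $2^M$. Its coefficient maps have dimension at most $d+1$ and can be evaluated in time $d\cdot\poly(M)$.
\end{theorem}

\section{Approximating Tower Kernels via Sketching}

\paragraph{Renormalized sketches.}
A natural way to stop errors in the norms from growing is to rescale every sketched vector to unit length. For low powers this destroys the spectral guarantee. For instance, the linear kernel on a circle has rank two, and dividing by a nonconstant norm moves its features out of that two-dimensional space. Our main technical result is that only low powers are harmed. \textsc{TensorSRHT} is defined in Appendix~\ref{app-prelim}.

\begin{theorem}[Renormalization]\label{thm-norm}
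There is an absolute constant $C$ such that the following holds for every integer $\tau\ge C$, with $p=\tau^5$. Let $t=\Gamma_0+\Gamma_1\odot\G[v\otimes w]$ be an $n\times n$ correlation matrix, where $\Gamma_0,\Gamma_1$ are PSD. For PSD matrices $\Phi_b$ put
\[
K(t)=\Phi_0+\sum_{p\le b\le e^\tau}\Phi_b\odot t\hp{b}.
\]
Let $\eps\in(0,1)$ and $s\ge\max(1,s_\lambda(K(t)))$. Suppose that $n$, $1/\eps$, $\max_iK(t)_{ii}/\lambda$ and the dimensions of $v,w$ are at most $e^\tau$. Let $T$ be a \textsc{TensorSRHT} with $m\ge\tau^Cs/\eps^2$ rows. Then, with probability at least $1-e^{-\tau}$, the normalization $\tilde t$ of $\Gamma_0+\Gamma_1\odot\G[T(v\otimes w)]$ exists and $K(\tilde t)\approx_{\eps,\lambda}K(t)$.
\end{theorem}

The proof is in Appendix~\ref{app-norm}. A high power of $t$ only connects points in a small spherical cap, which reduces the claim to one cap. There, we show that the change of norm is small as a multiplication operator.

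\paragraph{A stopping rule.}
Theorem~\ref{thm-norm} does not apply to~\eqref{eq-tower} as written, because low powers of every $t_h$ occur. Think of $t_h\hp{N}$ as a population of $N$ individuals at level $h$. Each individual picks an index $j$, contributes the factor $\G[v_{h,j}]$, and has $\ell_{h,j}$ children at level $h-1$. The population may explode and collapse repeatedly, at levels that depend on $x$. We follow it only while it is smaller than $p$. When it first reaches $p$, we stop and replace all its members by the renormalized sketch of their level. That sketch is built by the same rule, restarted from one individual. The rule needs only a counter that runs up to $p$, so it has a small description.

\paragraph{Programs.}
A \emph{program} (an algebraic branching program) is a directed acyclic graph with a source and a sink, whose edges $e$ are labelled by vector-valued functions $w_e(x)$. Unlabelled edges carry the constant $1$, and vertices on no source--sink path are discarded. Given matrices $T_e$, we evaluate it by
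\begin{equation}\label{eq-eval}
F_{\rm source}=1,\qquad F_{u'}(x)=\bigoplus_{e=(u,u')}T_e\big(F_u(x)\otimes w_e(x)\big).
\end{equation}
If every $T_e$ is the identity, $\G[F_{\rm sink}]$ is the sum over all source--sink paths of the entrywise product of the $\G[w_e]$ along the path.

For one tower we define programs $P_{h,k}$, for every level $h\ge0$ and $0\le k\le M$. The normalized output $z_{h,k}=F_{\rm sink}/\|F_{\rm sink}\|$ of $P_{h,k}$ represents $t_h\hp{p^k}$. The program $P_{0,0}$ is one unlabelled edge. For $k\ge1$, $P_{h,k}$ is a path of $p$ edges labelled $z_{h,k-1}$.

A sequence of labels $W_h(\ell)$ represents $t_h\hp{\ell}$. If $\ell<p$, it consists of $\ell$ copies of $z_{h,0}$. If $\ell\ge p$, write $\ell=\sum_{k=0}^{k^*}d_kp^k$ with $p\le d_k<p^2+2p$, and take $d_k$ copies of $z_{h,k}$. Such digits exist: if $\ell<p^2+2p$ take $d_0=\ell$, and otherwise take $d_0\in[p,2p)$ congruent to $\ell$ modulo $p$ and continue with $(\ell-d_0)/p$.

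For $h\ge1$, the program $P_{h,0}$ has vertices $(g,N)$ for $0\le g\le h$ and $0\le N<p$. Its source is $(h,1)$, and each $(0,N)$ is joined to the sink. Two gadgets leave each $(g,N)$ with $g\ge1$. Both have vertices $[i,c]$ for $0\le i\le N$ and $0\le c\le p$ and are entered at $[0,0]$. In both, for every $j$ and $i<N$, a link leads from $[i,c]$ to $[i+1,\min(c+\ell_{g,j},p)]$.
\begin{itemize}
\item In the \emph{continue} gadget, the link is an edge labelled $v_{g,j}$. Each $[N,c]$ with $c<p$ is joined to $(g-1,c)$.
\item In the \emph{stop} gadget, the link is a path labelled by $v_{g,j}$ followed by $W_{g-1}(\ell_{g,j})$. Only $[N,p]$ is joined to the sink.
\end{itemize}
Each tower of a tower kernel gets its own programs. The final program $P_{\rm top}$ has one branch for each term $i$. The branch is an edge labelled $\gamma_i$ followed, in series, by a fresh copy of the last-level program $P_{h,0}$ of each tower in that term.

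\begin{algorithm}[t]
\caption{Subspace Embedding of a Tower Kernel}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf input}: point $x$, tower kernel of size $M$, parameters $n,s,\eps,\delta$
\STATE let $\tau\gets\lceil C(M^2+\log\frac{nd}{\eps\delta})\rceil$ and $p\gets\tau^5$; build the programs, with $U$ edges in total
\STATE let $T_e$, one per edge, be independent \textsc{TensorSRHT}s with $m=\lceil\tau^CU^2s/\eps^2\rceil$ rows, and let $T_*$ be one with $m_*=\lceil Cs\eps^{-2}\log^3\frac{ndM}{\eps\delta}\rceil$ rows; they are shared by all points
\FOR{each tower, and each $(h,k)$ in lexicographic order}
\STATE evaluate $P_{h,k}$ by \eqref{eq-eval} and set $z_{h,k}(x)\gets F_{\rm sink}(x)/\|F_{\rm sink}(x)\|$
\ENDFOR
\STATE evaluate $P_{\rm top}$ by \eqref{eq-eval}
\STATE {\bf return} $\psi(x)=T_*(F_{\rm sink}(x)\otimes1)\in\R^{m_*}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Tower Embedding]\label{thm-tower}
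Let $K$ be the matrix of a tower kernel of size $M$ on $n$ points. Suppose that $K_{ii}\le2^M\lambda$ and $\max(1,s_\lambda(K))\le s\le n$, and let $\eps,\delta\in(0,1/2)$. With probability at least $1-\delta$, the output of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq-goal}
(1-\eps)(K+\lambda I)\preceq\G[\psi]+\lambda I\preceq(1+\eps)(K+\lambda I).
\end{equation}
Computing $\psi(x)$ takes one evaluation of the coefficient maps and $\poly(M,\log\frac{nd}{\eps\delta})\cdot(d+s/\eps^2)$ time.
\end{theorem}

Together with Theorem~\ref{thm-reduce}, this gives our main result.

\begin{theorem}[NNGP and NTK Embedding]\label{thm-main}
Let $\sigma_1,\dots,\sigma_L$ be admissible, and let $K$ be the NNGP or NTK matrix of $n$ points of $\mathcal X(R,\nu)\subset\R^d$. Let $\lambda>0$, $\eps,\delta\in(0,1/2)$ and $\max(1,s_\lambda(K))\le s\le n$, and put
\[
\Delta=L+\nu+\log\frac{ndR(1+1/\lambda)}{\eps\delta}.
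\]
There is a random map $\psi$ with $O(s\eps^{-2}\log^3\frac{nd\Delta}{\eps\delta})$ coordinates, drawn independently of the points, that satisfies~\eqref{eq-goal} with probability at least $1-\delta$. Embedding all the points takes $\poly(\Delta)\cdot(nd+ns/\eps^2)$ time.
\end{theorem}

Both theorems are proved in Appendix~\ref{app-tower}. As an example, take GeLU or tanh with any fixed weight and bias variances. Let the input norms lie between $1/\poly(n)$ and $\poly(n)$, and let $\lambda,\eps,\delta\ge1/\poly(n)$. Then $\nu=1$ and $\log R=O(L+\log n)$, so the time is $\poly(L,\log n)(nd+ns/\eps^2)$ in the ordered, critical and chaotic phases alike. For polylogarithmic depth, this is within polylogarithmic factors of the time to read a dense input and write the output. The linear dependence on $s$ is necessary in general, since~\eqref{eq-goal} forces $\psi$ to have a coordinate for each eigenvalue of $K$ above $\lambda$.

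\section{Discussion}

We have shown that deep neural kernels admit near-linear-time oblivious embeddings without homogeneity or normalized inputs. The result is theoretical: we have not optimized the polynomial in $L$, whose degree is large, and we report no experiments. For sparse data, our term $nd$ is weaker than the term $\mathrm{nnz}(X)$ in~\cite{han}. Two further cases remain open. Theorem~\ref{thm-sparse} does not cover kinks away from the origin, as in hard tanh. In a convolutional network the individuals carry pixel positions, and the stopping rule would need one counter for each position.

\begin{thebibliography}{99}\small
\bibitem{lee} J.~Lee, Y.~Bahri, R.~Novak, S.~Schoenholz, J.~Pennington, J.~Sohl-Dickstein. Deep neural networks as Gaussian processes. ICLR, 2018.
\bibitem{jacot} A.~Jacot, F.~Gabriel, C.~Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
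\bibitem{avron} H.~Avron, M.~Kapralov, C.~Musco, C.~Musco, A.~Velingker, A.~Zandieh. Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. ICML, 2017.
\bibitem{han} I.~Han, A.~Zandieh, J.~Lee, R.~Novak, L.~Xiao, A.~Karbasi. Fast neural kernel embeddings for general activations. arXiv:2209.04121, 2022.
\bibitem{poole} B.~Poole, S.~Lahiri, M.~Raghu, J.~Sohl-Dickstein, S.~Ganguli. Exponential expressivity in deep neural networks through transient chaos. NeurIPS, 2016.
\bibitem{ahle} T.~Ahle, M.~Kapralov, J.~Knudsen, R.~Pagh, A.~Velingker, D.~Woodruff, A.~Zandieh. Oblivious sketching of high-degree polynomial kernels. SODA, 2020.
\bibitem{song} Z.~Song, D.~Woodruff, Z.~Yu, L.~Zhang. Fast sketching of polynomial kernels of polynomial degree. ICML, 2021.
\bibitem{zandieh} A.~Zandieh, I.~Han, H.~Avron, N.~Shoham, C.~Kim, J.~Shin. Scaling neural tangent kernels via sketching and random features. NeurIPS, 2021.
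\bibitem{wz} D.~Woodruff, A.~Zandieh. Leverage score sampling for tensor product matrices in input sparsity time. ICML, 2022.
\bibitem{gegenbauer} I.~Han, A.~Zandieh, H.~Avron. Random Gegenbauer features for scalable kernel methods. ICML, 2022.
\bibitem{musco} C.~Musco, C.~Musco. Recursive sampling for the Nystr\"om method. NeurIPS, 2017.
\bibitem{daniely} A.~Daniely, R.~Frostig, Y.~Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. NeurIPS, 2016.
\bibitem{dfgs} A.~Daniely, R.~Frostig, V.~Gupta, Y.~Singer. Random features for compositional kernels. arXiv:1703.07872, 2017.
\bibitem{liang} T.~Liang, H.~Tran-Bach. Mehler's formula, branching process, and compositional kernels of deep neural networks. J. Amer. Statist. Assoc., 2022.
\bibitem{beyond} D.~Holzm\"uller, M.~Sch\"olpple. Beyond ReLU: how activations affect neural kernels and random wide networks. arXiv:2506.22429, 2025.
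\bibitem{bapat} R.~Bapat, V.~Sunder. On majorization and Schur products. Linear Algebra Appl., 1985.
\bibitem{odonnell} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{pinelis} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.
\bibitem{tropp} J.~Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
\bibitem{litterer} C.~Litterer, T.~Lyons. High order recombination and an application to cubature on Wiener space. Ann. Appl. Probab., 2012.
\bibitem{dkm} M.~Derezi\'nski, R.~Khanna, M.~Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nystr\"om method. NeurIPS, 2020.
\end{thebibliography}

\appendix

\section{Sketching Preliminaries}\label{app-prelim}

\paragraph{Entrywise products.}
If $Y\preceq Y'$ and $\Phi\succeq0$, then $Y\odot\Phi\preceq Y'\odot\Phi$ by Schur's theorem. We have $s_\Lambda(K)=\tr\phi(\Lambda^{-1/2}K\Lambda^{-1/2})$ for the increasing concave function $\phi(x)=x/(1+x)$. Hence $s_\Lambda(K)$ is increasing and subadditive in $K$, is decreasing in $\Lambda$, and does not grow on passing to a principal submatrix. It is at most $\min(\operatorname{rank}K,\tr\Lambda^{-1}K)$, and $s_\Lambda(cK)\le c\,s_\Lambda(K)$ for $c\ge1$. Multiplying a block row by a block column gives
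\begin{equation}\label{eq-rowcol}
\Big\|\sum_lX_lY_l\Big\|_F^2\le\Big\|\sum_lX_lX_l^\top\Big\|\cdot\sum_l\|Y_l\|_F^2 .
\end{equation}

\begin{lemma}\label{lem-schur}
Let $K$ be PSD and let $\Sigma$ be a correlation matrix. Then {\bf (1)} $s_\Lambda(K)\le s_\Lambda(K\odot\Sigma)$, and {\bf (2)} $\tr\big((K\odot\Sigma\hp2+\Lambda)^{-1}K\big)\le s_\Lambda(K\odot\Sigma\hp2)$.
\end{lemma}
\begin{proofof}{Lemma~\ref{lem-schur}}
For PSD $Y$, the eigenvalues of $Y\odot\Sigma$ are majorized by those of $Y$~\cite{bapat}. Concavity of $\phi$ gives (1). For (2), choose diagonal matrices $D_l$ with $Y\odot\Sigma=\sum_lD_lYD_l$ for all $Y$. Put $A_1=K\odot\Sigma+\Lambda$ and $A_2=A_1\odot\Sigma$. Since $\sum_lD_l^2=I$,
\[
A_2^{-1/2}K^{1/2}=\sum_l\big(A_2^{-1/2}D_lA_1^{1/2}\big)\big(A_1^{-1/2}D_lK^{1/2}\big).
\]
By~\eqref{eq-rowcol}, $\tr(A_2^{-1}K)\le s_\Lambda(K\odot\Sigma)$. Now apply (1).
\end{proofof}

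\paragraph{Concentration.} We use three standard bounds.
\begin{enumerate}
\item[(H)] If $F$ is a Hilbert-valued polynomial of degree $D$ in independent signs and $u\ge2$, then $\|F\|\le e\,u^{D/2}(\E\|F\|^2)^{1/2}$ with probability at least $1-e^{-u}$. This follows from hypercontractivity~\cite[Ch.~9]{odonnell} in each coordinate, with Minkowski's and Markov's inequalities.
\item[(P)] The mean of $m$ independent centered Hilbert-space vectors of norm at most $\beta$ has norm above $\eta$ with probability at most $2e^{-m\eta^2/(2\beta^2)}$~\cite{pinelis}.
\item[(M)] Let $X$ be a random $n\times n$ matrix with $0\preceq X\preceq\beta I$ and $\E X\preceq I$. The mean of $m$ independent copies differs from $\E X$ by more than $\eta\le1$ in operator norm with probability at most $2ne^{-m\eta^2/(3\beta)}$~\cite{tropp}.
\end{enumerate}

\paragraph{\textsc{TensorSRHT}~\cite{ahle}.}
Pad the two factors with zeros so that their dimensions $d_1,d_2\ge2$ are powers of two. Draw uniform sign vectors in $\R^{d_1}$ and $\R^{d_2}$. The \emph{pool} consists of the $d_1d_2$ vectors $\zeta=\xi\otimes\xi'$, where $\xi$ and $\xi'$ are entrywise products of these sign vectors with rows of the $\pm1$ Hadamard matrices. For each fixed position in the pool, $\xi$ and $\xi'$ are independent uniform sign vectors. The pool average of $\zeta\zeta^\top$ is always $I$. The rows of $T$ are $\zeta^\top/\sqrt m$ for $m$ independent uniform draws from the pool. Computing $T(v\otimes w)$ takes $O(d_1\log d_1+d_2\log d_2+m)$ time.

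On a space $\mathcal H_0\oplus(\mathcal H_1\otimes\R^{d_1}\otimes\R^{d_2})$ we write
\[
S=I\oplus(I\otimes T),\qquad E=S^\top S-I,\qquad P_\zeta=0\oplus(I\otimes\zeta^\top).
\]
Thus $E$ is the sample average of $P_\zeta^\top P_\zeta$ minus its pool average, and the pool average is the projection $\Pi$ onto the second summand. The next lemma is essentially from~\cite[Section~5.3]{ahle}.

\begin{lemma}\label{lem-linear}
Let $V$ have $n$ columns in this space. Let $A\succ0$ satisfy $V^\top V\preceq A$ and $\tr(A^{-1}V^\top V)\le s$. If $\eta\le1$ and $m\ge Cs\eta^{-2}\log^3(2nd_1d_2/\delta)$, then $\pm V^\top EV\preceq\eta A$ with probability at least $1-\delta$.
\end{lemma}
\begin{proofof}{Lemma~\ref{lem-linear}}
The matrix $Y_\zeta=P_\zeta VA^{-1/2}$ has degree two in the signs, and $\E\|Y_\zeta\|_F^2\le s$. By (H), with probability $1-\delta/2$ we have $\|Y_\zeta\|_F^2=O(s\log^2(2d_1d_2/\delta))$ on the whole pool. The pool average of $Y_\zeta^\top Y_\zeta$ is at most $I$, so (M) applies.
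\end{proofof}

\section{Proofs for Dual Kernels}\label{app-act}

\subsection{Proof of Proposition~\ref{prop}}
(1) Taking $c=1$ gives $\E(\sigma(ag)/a-\sigma(g))^2=\kappa(1)-2\kappa(1)+\kappa(1)=0$ for every $a>0$. By Fubini's theorem there are $z_+>0>z_-$ with $\sigma(az_\pm)=a\sigma(z_\pm)$ for almost all $a>0$. This proves the first claim. For such $\sigma$, the function $\kappa$ is a linear combination of $c$ and $\sqrt{1-c^2}+c\arcsin c$. It is therefore linear or has unbounded second derivative, and it cannot be $e^{c-1}$.

(2) Since $1/4\le\E\tanh^2(ag)\le1$ for $a\ge1$, all $a_h(x)$ stay in $[1,2]$. Only odd $\ell$ occur in~\eqref{eq-dual}. By compactness, the terms $\ell\ge3$ carry at least a fraction $\gamma>0$ of $\sum_\ell r_{\sigma,\ell}(a)^2$ for all $a\in[1,2]$. The AM--GM inequality then gives $|c_{h+1}|\le(1-\gamma)|c_h|+\gamma|c_h|^2$, whence
\[
\frac{|c_{h+1}|}{1-|c_{h+1}|}\le\frac1{1+\gamma}\cdot\frac{|c_h|}{1-|c_h|}.
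\]
The curve $a\mapsto\tanh(ag)/\|\tanh(ag)\|_{L^2}$ is smooth and injective on $[1,2]$, with nonzero derivative. So two points of norms $a,b$ on a ray have $0\le c_1\le1-\Omega((a-b)^2)$. For $n$ equally spaced norms, the off-diagonal entries of $c_L$ are therefore $O(n^2(1+\gamma)^{-L})$. For some $n=e^{\Omega(L)}$ they are at most $1/(2n)$, and then $K^{(L)}\succeq I/2$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm-sparse}}

\paragraph{Strip type.} Gaussian integration by parts and Cauchy's estimate give, for every $k\ge1$,
\[
\sum_\ell\ell(\ell-1)\cdots(\ell-k+1)\,r_{f,\ell}(a)^2=a^{2k}\,\E f^{(k)}(ag)^2\le(kR/\theta)^{2k}e^{O(R^2)}.
\]
For $q=\lceil4k^2R^2/\theta^2\rceil$ this implies $\sum_{\ell>q}r_{f,\ell}(a)^2\le2^{-k}e^{O(R^2)}$. Take $k=O(R^2+\log(1/\eta))$ and keep all $\ell\le q$ with weight one.

\paragraph{Sector type.} We show that the coefficients are holomorphic in the index $\ell$. Let $I_\ell$ be the contribution of $g>0$ to $r_{f,\ell}(a)$. The contribution of $g<0$ is $(-1)^\ell$ times the same expression for $f(-\,\cdot)$. Define
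\[
F(\omega)=\int_{\arg z=-\theta}f(az)e^{-i\omega z}\,dz,\qquad|\arg\omega|\le\theta/2 .
\]
This function is holomorphic, and $|F(\omega)|\le CR^B(|\omega|^{-1}+|\omega|^{-B-1})$. We use the identity
\[
h_\ell(z)\frac{e^{-z^2/2}}{\sqrt{2\pi}}=\frac1\pi\operatorname{Re}\Big[i^\ell\int_0^\infty\omega^\ell e^{-\omega^2/2-i\omega z}\,d\omega\Big].
\]
Integrate it against $f(az)e^{-\epsilon z}$ over $z>0$, exchange the integrals, rotate the $z$-contour to $\arg z=-\theta$, and let $\epsilon\to0$. For $\ell>B$, dominated convergence gives
\[
I_\ell=\frac1\pi\operatorname{Re}[i^\ell\mathcal M(\ell)],\qquad
\mathcal M(\zeta)=\Gamma(\zeta+1)^{-1/2}\int_0^\infty F(\omega)\,\omega^\zeta e^{-\omega^2/2}\,d\omega .
\]
The function $\mathcal M$ is holomorphic on $\Omega=\{|\arg\zeta|<\theta,\ \operatorname{Re}\zeta>2B+4\}$. Rotate the contour by substituting $\omega=\sqrt\zeta\,u$ with $u>0$. With $\chi(u)=ue^{(1-u^2)/2}$, Stirling's formula yields
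\[
|\mathcal M(\zeta)|\le C|\zeta|^{1/4}\int_0^\infty|F(\sqrt\zeta\,u)|\,\chi(u)^{\operatorname{Re}\zeta}\,du\le C'R^B|\zeta|^{-3/4}.
\]
For the last step, note that $(u^{-1}+u^{-B-1})\chi(u)^{B+2}$ is bounded and that $\chi(u)\le e^{-(u-1)^2/2}$. Thus, on each residue class modulo $4$, the map $\ell\mapsto r_{f,\ell}(a)$ extends to a holomorphic function on $\Omega$ of modulus $O(R^B|\zeta|^{-3/4})$. In particular, the terms $\ell>q$ of~\eqref{eq-dual} sum to $O(R^{2B}q^{-1/2})$, which is at most $\eta/2$ for some $q=\poly(R/\eta)$.

Keep the terms $\ell\le4B+8$ with weight one. Split the remaining $\ell\le q$ into $O(\log q)$ progressions of difference $4$, each inside an interval $[N,(1+\theta/4)N]$ with $N>4B+8$. On one progression, the summand of~\eqref{eq-dual} is, up to a fixed sign, the restriction of $r_{f,\zeta}(a)r_{f,\zeta}(b)|c|^\zeta$. This is holomorphic and $O(R^{2B})$ on the disc $|\zeta-N|\le\theta N/2$. On the progression it is therefore within $O(R^{2B}2^{-D})$ of its Taylor polynomial of degree $D$.

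By Carath\'eodory's theorem, there are nonnegative weights on at most $D+1$ points of the progression that reproduce the sum over the progression of every polynomial of degree at most $D$. Their total is the length of the progression. Using these rules causes a total error of $O(qR^{2B}2^{-D})$, which is at most $\eta/2$ for some $D=O(\log(R/\eta))$. To compute a rule, take two translates of the rule for half the length, add one point if the length is odd, and reduce to $D+1$ points by linear elimination, as in recombination~\cite{litterer}. This takes $\poly(D,\log q)$ operations. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm-reduce}}
Consider norms $a,b\in[1/(2R),2R]$, with $a,b\le2\nu$ in layers that are not of sector type. Let $\Xi=\exp(C(\nu^2+\log R))$. By Definition~\ref{def-adm} and Cauchy's estimate, the $L^2$ norms of $\sigma(ag)$, $\sigma'(ag)$, $g\sigma'(ag)$ and $g\sigma''(ag)$ are at most $\Xi^{1/4}$. Hence $k_\sigma$ and $k_{\sigma'}$ are bounded by $\Xi$ and are $\Xi$-Lipschitz in $a$ and $b$. Moreover $k_\sigma$ is $\Xi$-Lipschitz in $c$, because $\sum_\ell\ell\,r_{\sigma,\ell}(a)^2=a^2\,\E\sigma'(ag)^2$.

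Run~\eqref{eq-ntk} with the expansions of Theorem~\ref{thm-sparse}, using accuracy $\eta_1$ for each $\sigma_h$ and $\eta_2$ for each $\sigma_h'$. Mark the results with hats. They are PSD kernels, so $|\hat c_h|\le1$. Let $\epsilon_h$ be the largest entrywise error of $\hat K^{(h)}$. If $\epsilon_h\le1/(2R^2)$, then $\hat a_h$ lies in the range above, and $\hat a_h$ and $\hat c_h$ have errors at most $R^{O(1)}\epsilon_h$. So $\epsilon_{h+1}\le\Xi^{O(1)}\epsilon_h+\eta_1$. For small enough $\eta_1$, induction gives $\epsilon_h\le\Xi^{O(L)}\eta_1$ for all $h$.

Let $q_2$ be the largest exponent used for the derivatives. Then $k_{\sigma'}(a,b,\cdot)$ is within $\eta_2$ of a polynomial of degree $q_2$ bounded by $2\Xi$ on $[-1,1]$. By Markov's inequality for polynomials, that polynomial is $2\Xi q_2^2$-Lipschitz. Each $\dot K^{(h)}$ is therefore computed with error at most $3\eta_2+q_2^2\,\Xi^{O(L)}\eta_1$. Choose $\eta_2=\eta\,\Xi^{-C'L}$ and then $\eta_1=\eta_2\,q_2^{-2}\,\Xi^{-C'L}$. For large $C'$, both $K^{(L)}$ and $\Theta^{(L)}$ have error at most $\eta$, and their entries are at most $\Xi^{O(L)}$.

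It remains to identify the towers. The kernel $\hat c_0$ is one level, with coefficient $(x,\beta_0)/a_0(x)$ and exponent $0$. The level for $\hat c_h$ has coefficients $\sqrt{w_j}\,r_{\sigma_h,\ell_j}(\hat a_{h-1}(x))/\hat a_h(x)$ with exponents $\ell_j$, and the coefficient $\beta_h/\hat a_h(x)$ with exponent $0$. The normalized approximation of $\dot K^{(h)}$ is a similar level on top of $\hat c_{h-1}$. Where its diagonal vanishes, we use any unit vector of coefficients. The normalizing factors go into the $\gamma_i$. \hfill$\square$

\section{Proof of Theorem~\ref{thm-norm}}\label{app-norm}

Put $\kappa=\tau^2$ and $\eta=\eps\tau^{-C'}$, where $C'$ is a large constant. The constant $C$ of the theorem is chosen after $C'$. We write $X\lesssim Y$ for $X\le\tau^{O(1)}Y$, and likewise in the semidefinite order, with an exponent that does not depend on $C$ or $C'$. An event is \emph{overwhelming} if it fails with probability $e^{-\Omega(\tau^2)}$. Any $e^{O(\tau)}$ such events hold together with probability at least $1-e^{-\tau}$.

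Write $\Gamma_0=\G[y']$ and $\Gamma_1=\G[\alpha]$. Then $t$ is the Gram matrix of the unit vectors $y_j=y_j'\oplus(\alpha_j\otimes v_j\otimes w_j)$. With $S$ and $E$ as in Appendix~\ref{app-prelim}, let $t'=\G[Sy]$ and $\mu_j=\|Sy_j\|^2$, so that $\tilde t=D_\mu^{-1/2}t'D_\mu^{-1/2}$.

\subsection{Reduction to Caps}
For an integer $b\ge1$, the \emph{$b$-cap} of a point $i$ is $\{j:t_{ij}^2\ge b/(b+1)\}$.

\begin{lemma}\label{lem-loc}
Suppose that the principal submatrix of a symmetric matrix $Y$ on every $b$-cap is PSD. Then, for every integer $a\ge1$,
\[
t\hp{a}\odot Y\succeq-2n\sqrt{n(a+1)}\;e^{-a/(16b)}\max_{j,l}|Y_{jl}|\cdot I .
\]
\end{lemma}
\begin{proofof}{Lemma~\ref{lem-loc}}
Let $(g_j)$ be a circular complex Gaussian vector with covariance $t$, and let $\phi_j=g_j^a/\sqrt{a!}$. Then $\E\phi\phi^*=t\hp{a}$. Put $\omega=(1+|t_{ij}|)/2$. The variable $(|g_i|^2+|g_j|^2)/2$ has the law of $\omega Z+(1-\omega)Z'$ for independent standard exponentials $Z,Z'$. By the AM--GM inequality,
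\[
\E|\phi_i\phi_j|\le\sum_{k=0}^a\omega^k(1-\omega)^{a-k}\le(a+1)\omega^a .
\]
If $j$ is outside the cap of $i$, then $\omega\le1-1/(8b)$. Let $i^*$ maximize $|\phi_i|$, and obtain $\phi'$ from $\phi$ by erasing the coordinates outside the cap of $i^*$. Since $|\phi_j|^2\le|\phi_{i^*}\phi_j|$, summing over the possible values of $i^*$ gives $\E|\phi_j-\phi_j'|^2\le n(a+1)e^{-a/(8b)}$. By Cauchy--Schwarz, the entries of $\E\phi'\phi'^*$ and $t\hp{a}$ differ by at most twice the square root of this bound. Finally, $(\phi'\phi'^*)\odot Y$ is always PSD, because $\phi'$ is supported on one cap.
\end{proofof}

\subsection{Analysis on One Cap}
Fix an integer $a$ and a diagonal matrix $\Lambda$ such that
\begin{equation}\label{eq-scale}
p\le a\le e^\tau,\qquad e^{-2\tau}I\preceq\Lambda\preceq e^\tau I,\qquad s_\Lambda(t\hp{a})\le2s .
\end{equation}
Let $b=\lfloor a/\kappa\rfloor\ge\tau^3$. In this subsection, all matrices and functions are restricted to the $b$-cap of one point $i$. Define
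\[
c_j=t_{ij},\qquad u_j=y_j/c_j-y_i,\qquad G=\G[u],\qquad H=(J+G)\hp{b},\qquad A=H+\Lambda .
\]
Then $u_j\perp y_i$, $\|u_j\|^2=c_j^{-2}-1\le1/b$, and $t=D_c(J+G)D_c$. Since $c_j^{2b}\ge1/e$, Lemma~\ref{lem-schur}(1) gives $s_\Lambda(H)\le e\,s_\Lambda(t\hp{b})\le2es$.

The coefficient of $G\hp{k}$ in $bH\odot G$ is $b\binom b{k-1}$. For $k\le\kappa/2$ it is at most $\kappa\binom bk$. The remaining terms have entries at most $\sum_{k>\kappa/2}1/(k-1)!\le e^{-\tau^2}$. Using~\eqref{eq-scale} and $b\Lambda\odot G\preceq\Lambda$, we obtain
\begin{equation}\label{eq-create}
bH\odot G\preceq\kappa H+\Lambda/n,\qquad bA\odot G\preceq\kappa A .
\end{equation}
For a function $g$ on the cap, put $\hs g=\|A^{-1/2}D_gH^{1/2}\|_F$ and $\|g\|_*=\hs g+\|g\|_\infty$. We write $|u|^2$ for the function $j\mapsto\|u_j\|^2$.

\begin{lemma}\label{lem-algebra}
For all functions $f,g$ on the cap, {\bf (1)} $\|A^{-1/2}D_gA^{1/2}\|\le\|g\|_*$; {\bf (2)} $\|fg\|_*\le\|f\|_*\|g\|_*$; {\bf (3)} $\||u|^2g\|_*\le(2\kappa/b)\|g\|_*$ and $\|c^2g\|_*\le2\|g\|_*$.
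\end{lemma}
\begin{proofof}{Lemma~\ref{lem-algebra}}
We have $D_gHD_g\preceq\hs g^2A$ and $D_g\Lambda D_g\preceq\|g\|_\infty^2A$, which proves (1). Part (1) gives $\hs{fg}\le\|f\|_*\hs g$, which proves (2). For (3), let $D_l$ be the diagonal matrix of the $l$-th coordinate of $\sqrt b\,u$. Then
\[
bA^{-1/2}D_{|u|^2g}H^{1/2}=\sum_l\big(A^{-1/2}D_lA^{1/2}\big)\big(A^{-1/2}D_gD_lH^{1/2}\big).
\]
By~\eqref{eq-rowcol} and~\eqref{eq-create},
\[
b^2\hs{|u|^2g}^2\le\kappa\tr\big(A^{-1}D_g(bH\odot G)D_g\big)\le\kappa\big(\kappa\hs g^2+\|g\|_\infty^2\big).
\]
With $|u|^2\le1/b$, this gives the first bound. The second follows from $c^2=\sum_{k\ge0}(-|u|^2)^k$ and $2\kappa/b\le1/2$.
\end{proofof}

The effect of the sketch on the norms is described by three functions, the first of them constant:
\[
e_0(j)=\langle y_i,Ey_i\rangle,\qquad e_1(j)=\sqrt b\,\langle y_i,Eu_j\rangle,\qquad e_2(j)=b\,\langle u_j,Eu_j\rangle .
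\]

\begin{lemma}\label{lem-random}
With overwhelming probability, $\|e_k\|_*\le\eta$ for $k=0,1,2$, and $\pm\, bH\odot(\G[Su]-G)\preceq\eta A$.
\end{lemma}
\begin{proofof}{Lemma~\ref{lem-random}}
For the matrix bound, tensor $\sqrt b\,u_j$ with a feature vector of $H$, and apply Lemma~\ref{lem-linear} with $\kappa A$ in place of $A$ and $\eta/\kappa$ in place of $\eta$. Its hypotheses follow from~\eqref{eq-create}.

For the other bounds we split the vectors into pure tensors. Choose a unit vector $\alpha^0$ whose span contains $\alpha_i$. Put $\alpha_j^0=\alpha^0$, and choose a unit vector $\alpha^1_j\perp\alpha^0$ with $\alpha_j\in\operatorname{span}(\alpha^0,\alpha_j^1)$, enlarging the space if needed. Do the same for $v$ and $w$. Then $\sqrt b\,\Pi u_j$ is a sum of eight terms
\[
X_j=\varphi(j)\;\alpha_j^{\pi_1}\otimes v_j^{\pi_2}\otimes w_j^{\pi_3},\qquad\pi\in\{0,1\}^3 .
\]
Each term is the projection of $\sqrt b\,u_j$ onto a subspace that does not depend on $j$. Hence $|\varphi|\le1$ and $\G[X]\preceq bG$. The constant family $X_j=\Pi y_i$ has the same form, with $\G[X]\preceq J$. Each $e_k$ is a sum of at most $64$ differences between the sample average and the pool average of a function
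\[
F_\zeta(j)=\langle P_\zeta X_j,P_\zeta X_j'\rangle ,
\]
where $X,X'$ are two of these nine families. This function vanishes unless $\pi_1=\pi_1'$, and in that case
\[
F_\zeta(j)=\varphi(j)\varphi'(j)\,\langle\xi,v_j^{\pi_2}\rangle\langle\xi,v_j^{\pi_2'}\rangle\,\langle\xi',w_j^{\pi_3}\rangle\langle\xi',w_j^{\pi_3'}\rangle .
\]

For any matrix $Z$ we have $\E(\xi^\top Z\xi)^2\le(\tr Z)^2+2\|Z\|_F^2$. So the second moment matrix of $j\mapsto\langle\xi,v_j^{\pi_2}\rangle\langle\xi,v_j^{\pi_2'}\rangle$ is at most
\[
\mathbf 1_{\{\pi_2=\pi_2'\}}\,J+2\,\G[v^{\pi_2}]\odot\G[v^{\pi_2'}]
\]
in the semidefinite order, and similarly for $w$. It follows that $\E F_\zeta F_\zeta^\top\preceq4\sum Q$, with at most four PSD matrices $Q$ in the sum. Each $Q$ arises from $\G[X]\odot\G[X']$ by deleting the factor $\G[\alpha^{\pi_1}]\hp2$, and possibly $\G[v^{\pi_2}]\hp2$ or $\G[w^{\pi_3}]\hp2$ or both. Thus $Q\odot\Sigma\hp2=\G[X]\odot\G[X']$ for a correlation matrix $\Sigma$.

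Let $H^*=H\odot\G[X]\odot\G[X']$. Two applications of~\eqref{eq-create} give $H^*\preceq\kappa^2H+2\kappa\Lambda/n$. Hence $H^*+\Lambda\preceq\kappa^2A$ and $s_\Lambda(H^*)\lesssim s$. Lemma~\ref{lem-schur}(2), applied to $H\odot Q$, now gives
\[
\tr\big(A^{-1}(H\odot Q)\big)\le\kappa^2\tr\big((H^*+\Lambda)^{-1}(H\odot Q)\big)\le\kappa^2s_\Lambda(H^*)\lesssim s .
\]
Since $\hs{F}^2=\tr(A^{-1}(H\odot FF^\top))$, we conclude that $\E\hs{F_\zeta}^2\lesssim s$. Also $\E F_\zeta(j)^2\le9$. By (H), with overwhelming probability $\hs{F_\zeta}\lesssim\sqrt s$ and $\|F_\zeta\|_\infty\lesssim1$ on the whole pool. Apply (P) to the sampling, once for $\hs\cdot$ and once for each coordinate. This gives $\|e_k\|_*\lesssim\sqrt{s/m}$ with overwhelming probability, and the bound is at most $\eta$ for large $C$.
\end{proofof}

\begin{lemma}\label{lem-cap}
On the event of Lemma~\ref{lem-random}, $\mu$ is positive on the cap. The function $g=\mu^{-p/2}-1$ satisfies $\|g\|_\infty\lesssim\eta$ there, and
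\[
\pm\,t\hp{b}\odot(\tilde t-t)\lesssim\frac\eta b\big(t\hp{(b+1)}+\Lambda\big),\qquad D_g\,t\hp{b}D_g\lesssim\eta^2\big(t\hp{b}+\Lambda\big).
\]
\end{lemma}
\begin{proofof}{Lemma~\ref{lem-cap}}
We have $\mu-1=c^2(e_0+2e_1/\sqrt b+e_2/b)$, so $\|\mu-1\|_*\le8\eta$ by Lemma~\ref{lem-algebra}(3). Expanding in power series and using Lemma~\ref{lem-algebra}(2), the functions $\mu^{-1}-1$, $\mu^{-1/2}-1$ and $g$ all have $\|\cdot\|_*\lesssim\eta$. In particular $D_gHD_g\lesssim\eta^2A$. Conjugating by $D_c^b$ gives the second inequality, because $|c|\le1$.

For the first inequality, split $S(y_i+u_j)$ into its components along $Sy_i$ and orthogonal to it. This gives
\[
\tilde t=D_c\big(ff^\top+D_\mu^{-1/2}G'D_\mu^{-1/2}\big)D_c,\qquad
f_j=\frac{\mu_i+e_1(j)/\sqrt b}{\sqrt{\mu_i\mu_j}}>0,\qquad G'=\G[Su]-\frac{e_1e_1^\top}{b\mu_i}.
\]
The diagonal of $\tilde t$ equals one, and $c^{-2}=1+|u|^2$. Therefore
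\[
f^2-1=|u|^2(1-\mu^{-1})-\frac{e_2-e_1^2/\mu_i}{b\,\mu}.
\]
This identity is where renormalization gains a factor of $b$. Lemma~\ref{lem-algebra} gives $\|f^2-1\|_*\lesssim\eta/b$, and hence $\|f-1\|_*\lesssim\eta/b$. Now put $Y=H\odot G'$. The matrix $H\odot(D_c^{-1}(\tilde t-t)D_c^{-1})$ equals
\[
(D_fHD_f-H)+(Y-H\odot G)+\big(D_\mu^{-1/2}YD_\mu^{-1/2}-Y\big).
\]
We claim that each bracket $Z$ satisfies $\|A^{-1/2}ZA^{-1/2}\|\lesssim\eta/b$. For the first, use Lemma~\ref{lem-algebra}(1) and $H\preceq A$. For the second, use Lemma~\ref{lem-random} and $H\odot e_1e_1^\top\preceq\eta^2A$. With~\eqref{eq-create}, the second bound implies $0\preceq Y\lesssim A/b$, so Lemma~\ref{lem-algebra}(1) also bounds the third. Finally, $A\preceq(J+G)\hp{(b+1)}+\Lambda$, and conjugation by $D_c^{b+1}$ proves the first inequality.
\end{proofof}

\subsection{Combining All Powers}
Apply Lemmas~\ref{lem-random} and~\ref{lem-cap} to all $n$ caps. Each point lies in its own cap, so $\tilde t$ exists and $\|g\|_\infty\lesssim\eta$. Next apply Lemma~\ref{lem-loc}, with exponent $a-b\ge(\kappa-1)b$, to the difference between the two sides of each inequality in Lemma~\ref{lem-cap}. These differences have entries $e^{O(\tau)}$. The loss is therefore $e^{-\Omega(\tau^2)}I$, which the terms in $\Lambda$ absorb. So for any fixed pair $(a,\Lambda)$ satisfying~\eqref{eq-scale}, with overwhelming probability
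\begin{equation}\label{eq-global}
\pm\,t\hp{a}\odot(\tilde t-t)\lesssim\frac\eta a\big(t\hp{(a+1)}+\Lambda\big),\qquad D_g\,t\hp{a}D_g\lesssim\eta^2\big(t\hp{a}+\Lambda\big).
\end{equation}

Let $W_a$ be the diagonal part of $\sum_{b\ge a}\Phi_b$, and put $\Lambda_a=\lambda(W_a+\lambda I/n)^{-1}$. The PSD matrix $\Psi=\sum_{b\ge a}\Phi_b\odot t\hp{(b-a)}+\lambda I/n$ has diagonal $\lambda\Lambda_a^{-1}$, and $t\hp{a}\odot\Psi\preceq K(t)+\lambda I/n$. Lemma~\ref{lem-schur}(1), applied with the normalization of $\Psi$, gives
\[
s_{\Lambda_a}(t\hp{a})\le s_\lambda(t\hp{a}\odot\Psi)\le s+1 .
\]
Thus $(a,\Lambda_a)$ satisfies~\eqref{eq-scale}. We may assume~\eqref{eq-global} for the $O(\tau)$ such pairs with $a=p,2p,4p,\dots$.

\paragraph{Factors beyond the first $p$.} Define
\[
K_a=\Phi_0+\sum_{b\ge p}\Phi_b\odot t\hp{\min(a,b)}\odot\tilde t\hp{\max(b-a,0)} .
\]
Then $K_a=K(t)$ for $a=\lfloor e^\tau\rfloor$. For $a\ge p$, let $a'$ be the largest number $2^kp\le a$. We have
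\[
K_a-K_{a+1}=t\hp{a'}\odot(\tilde t-t)\odot\Psi_a,\qquad\Psi_a=t\hp{(a-a')}\odot\sum_{b>a}\Phi_b\odot\tilde t\hp{(b-a-1)}\succeq0 .
\]
Moreover $\Lambda_{a'}\odot\Psi_a\preceq\lambda I$ and $t\hp{(a'+1)}\odot\Psi_a\preceq K_{a+1}$. Multiplying the first inequality of~\eqref{eq-global} entrywise by $\Psi_a$ gives
\[
\pm(K_a-K_{a+1})\lesssim(\eta/a)(K_{a+1}+\lambda I).
\]
Since $\sum_{a\le e^\tau}1/a\le\tau+1$, we get $K_p\approx_{\eps/2,\lambda}K(t)$ when $C'$ is large.

\paragraph{The first $p$ factors.} Let $\Lambda=\Lambda_p$ and $A=t\hp{p}+\Lambda$. By Lemma~\ref{lem-schur}(1), $s_\Lambda(t)\le2s$. Lemma~\ref{lem-linear} then gives $\pm(t'-t)\preceq\eta(t+\Lambda)$ with overwhelming probability. Multiply this entrywise by $t\hp{k}\odot(t')\hp{(p-1-k)}$, whose diagonal is at most $2$ because $\|g\|_\infty\lesssim\eta$. Chaining the results for $k=0,\dots,p-1$ gives $\pm((t')\hp{p}-t\hp{p})\lesssim\eta A$.

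The second inequality of~\eqref{eq-global} and the bound on $\|g\|_\infty$ give $\|A^{-1/2}D_gA^{1/2}\|\lesssim\eta$. Since $\tilde t\hp{p}=D_{1+g}(t')\hp{p}D_{1+g}$, it follows that $\pm(\tilde t\hp{p}-t\hp{p})\lesssim\eta A$. Multiply this entrywise by $\sum_{b\ge p}\Phi_b\odot\tilde t\hp{(b-p)}$, whose diagonal is $W_p$. We obtain $\pm(K(\tilde t)-K_p)\lesssim\eta(K_p+\lambda I)$, so $K(\tilde t)\approx_{\eps/2,\lambda}K_p$. Theorem~\ref{thm-norm} follows. \hfill$\square$

\section{Proofs of the Embedding Theorems}\label{app-tower}

\subsection{Properties of the Programs}
\begin{lemma}\label{lem-program}
The programs have $U=\poly(M,p)$ edges in total, and the following hold.
\begin{enumerate}
\item If every $T_e$ is the identity, then $\G[z_{h,k}]=t_h\hp{p^k}$, and the output of $P_{\rm top}$ has Gram matrix $K$.
\item Fix a program $P_{h,k}$. Let its output $z_{h,k}$ and the outputs of all earlier programs be arbitrary unit vectors, and use identities in all later programs. Then the output of $P_{\rm top}$ has the same diagonal as $K$, and its Gram matrix is
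\[
\Phi_0+\sum_{p\le b\le2^{M^2}}\Phi_b\odot\G[z_{h,k}]\hp{b},
\]
where the $\Phi_b$ are PSD and do not depend on $z_{h,k}$.
\end{enumerate}
\end{lemma}
\begin{proofof}{Lemma~\ref{lem-program}}
Each $W_h(\ell)$ has $O(Mp^2)$ labels, which gives the bound on $U$.

(1) By~\eqref{eq-tower},
\[
t_g\hp{N}=\sum_{j_1,\dots,j_N}\G[v_{g,j_1}]\odot\cdots\odot\G[v_{g,j_N}]\odot t_{g-1}\hp{(\ell_{g,j_1}+\dots+\ell_{g,j_N})}.
\]
A sequence $(j_1,\dots,j_N)$ passes through the continue gadget if its exponents sum to less than $p$, and through the stop gadget otherwise. By induction on $h$, and then on $g$, the paths from $(g,N)$ to the sink therefore sum to $t_g\hp{N}$. This proves (1).

(2) The squared norm of the output of an unsketched program depends only on the norms of its labels. So by (1), each later program other than $P_{\rm top}$ already outputs a unit vector, and its normalization has no effect. For the same reason, $P_{\rm top}$ gives the diagonal of $K$. Its Gram matrix is thus obtained by substituting the path sums of the later programs into each other. The result is a polynomial in $\G[z_{h,k}]$ with PSD coefficients.

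On every source--sink path of every program, each label $z$ occurs either never or at least $p$ times. This is clear for the programs with $k\ge1$. In the other programs, a path meets at most one stop gadget of each tower. If one of the exponents chosen there is at least $p$, its word contains $z_{g-1,0}$ at least $p$ times. Otherwise the number of copies of $z_{g-1,0}$ is the sum of the exponents, which is at least $p$. The labels $z_{g-1,k'}$ with $k'\ge1$ occur only in runs of length at least $p$. The set $\{0\}\cup[p,\infty)$ is closed under addition, so this property survives substitution. Finally, the exponent of $\G[z_{h,k}]$ is at most the number of individuals at level $h$ of its tower, which is at most $(2^M)^M$.
\end{proofof}

\subsection{Proof of Theorem~\ref{thm-tower}}
Order the edges by program, and within a program by a topological order of their tails. Let $K_{(l)}$ be the Gram matrix of the output of $P_{\rm top}$ when the first $l$ edges use their sketches and the others use the identity. Then $K_{(0)}=K$. Put $\eps'=\eps/(4U)$.

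\paragraph{One step.} Consider any subset of the data and any $\lambda'\in\{\lambda,\lambda/n\}$. Condition on the first $l$ sketches, and suppose that on this subset $K_{(l)}$ is defined and $s_{\lambda'}(K_{(l)})\le11s$. We claim that, with probability at least $1-e^{-\tau}$, the matrix $K_{(l+1)}$ is defined on the subset and
\begin{equation}\label{eq-step}
K_{(l+1)}\approx_{\eps',\lambda'}K_{(l)}.
\end{equation}
Let $e=(u,u')$ be the next edge. No edge on a path from $u'$ to the sink has been sketched. So the Gram matrix at the sink of the current program is $\Gamma_0+\Gamma_1\odot\G[T_e(F_u\otimes w_e)]$, with PSD matrices $\Gamma_0,\Gamma_1$ that do not depend on $T_e$. If the program is $P_{\rm top}$, Lemma~\ref{lem-linear} gives~\eqref{eq-step}. Otherwise, absorb the current normalizing factors into $\Gamma_0$ and $\Gamma_1$, and apply Theorem~\ref{thm-norm} to the polynomial of Lemma~\ref{lem-program}(2). Its size conditions hold because $n$, $1/\eps'$, $2^Mn$, $2^{M^2}$ and the dimensions $O(d+Um)$ are all at most $e^\tau$.

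\paragraph{Statistical dimension of the intermediate kernels.} A spectral approximation alone does not preserve $s_\lambda$. We control it through small subsets of the data, which is possible because the sketch is oblivious.

For a positive definite $Y$, a set $\mathcal I\subseteq[n]$ and $j\notin\mathcal I$, let
\[
\rho_j(Y)=Y_{jj}-Y_{j\mathcal I}Y_{\mathcal I\mathcal I}^{-1}Y_{\mathcal Ij}.
\]
This Schur complement is a monotone and homogeneous function of the submatrix on $\mathcal I\cup\{j\}$. The matrix $Y$ is the sum of a PSD matrix of rank $|\mathcal I|$ and a PSD matrix of trace $\sum_j\rho_j(Y)$. Hence
\begin{equation}\label{eq-nys}
s_\lambda(Y)\le|\mathcal I|+\sum_{j\notin\mathcal I}\rho_j(Y)/\lambda .
\end{equation}
Take $Y=K+\lambda I/n$, and draw $\mathcal I$ with probability proportional to $\det(Y_{\mathcal I\mathcal I}/\lambda)$, as in determinantal Nystr\"om sampling~\cite{dkm}. Then $\E|\mathcal I|=s_\lambda(Y)\le2s$. Adding $j$ to $\mathcal I$ multiplies the determinant by $\rho_j(Y)/\lambda$, so $\E\sum_{j\notin\mathcal I}\rho_j(Y)/\lambda=\E|\mathcal I|$. We can therefore fix a set $\mathcal I$ for which the right side of~\eqref{eq-nys} is at most $4s$.

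Each of the sets $\mathcal I\cup\{j\}$, $j\in[n]$, has at most $5s$ points, so every statistical dimension on it is at most $5s$. Apply~\eqref{eq-step} to these sets with $\lambda'=\lambda/n$. Except with probability $nUe^{-\tau}$, every $K_{(l)}$ is defined and $K_{(l)}+\lambda I/n\preceq eY$ on each of them. Then~\eqref{eq-nys}, applied to $K_{(l)}+\lambda I/n$, gives $s_\lambda(K_{(l)})\le4es\le11s$ on the whole dataset, for every $l$.

\paragraph{Conclusion.} On the whole dataset with $\lambda'=\lambda$, the probability that some step satisfies the hypothesis of~\eqref{eq-step} but violates its conclusion is at most $Ue^{-\tau}$. So, except with probability $(n+1)Ue^{-\tau}\le\delta/2$, we have $K_{(U)}\approx_{\eps/4,\lambda}K$ and $s_\lambda(K_{(U)})\le11s$. The input of $T_*$ has dimension $O(Um)=\poly(ndM/(\eps\delta))$. By Lemma~\ref{lem-linear}, $\G[\psi]\approx_{\eps/4,\lambda}K_{(U)}$ except with probability $\delta/2$. These two approximations imply~\eqref{eq-goal}.

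Each of the $U+1$ transforms acts on two vectors of dimension $O(d+Um)$. Since $U=\poly(M,\tau)$ and $m=\poly(M,\tau)\,s/\eps^2$, the running time is as stated. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm-main}}
Apply Theorem~\ref{thm-reduce} with $\eta=\min(1/4,\eps\lambda/(4n^2))$. It gives a tower kernel of size $M=\poly(\Delta)$ whose matrix $\hat K$ satisfies $\|\hat K-K\|\le\eps\lambda/(4n)$. In particular $s_\lambda(\hat K)\le s+1$. After increasing $M$ by $O(\Delta)$, we also have $\hat K_{ii}\le2^M\lambda$. Apply Theorem~\ref{thm-tower} to $\hat K$, with accuracy $\eps/2$ and dimension bound $\min(2s,n)$. Since $\pm(\hat K-K)\preceq(\eps/4)(K+\lambda I)$, this gives~\eqref{eq-goal} for $K$, with the stated dimension and running time. \hfill$\square$

\end{document}
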